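\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bea{\begin{eqnarray}}
\def\eea{\end{eqnarray}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One bound distribution makes bipartite splittings sufficient\\
for multipartite key distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set of parties can distill a common secret key only if a key can be
distilled across every bipartite splitting that divides the set. We prove
that, for each number $m\geq 3$ of honest parties, there is one finite
distribution whose help makes this condition sufficient. It works for every
finite classical source, whatever its alphabets, and for every set of key
holders, with the other parties cooperating. The activator contains bound
information of an extreme kind: it can be created by public communication
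across every splitting. Whenever at least one party acts only as a helper, we
give a source that meets the condition and yields no key without an activator.
The results concern the positivity of the key rate, not its value.
\end{abstract}

\maketitle

Correlated random variables can often be turned into a secret key by local
operations and public communication (LOPC), even when an eavesdropper holds
part of the correlations \cite{Maurer,AC}. Guided by the discovery of bound
entanglement \cite{bound}, Gisin and Wolf asked whether some distributions
cannot be created by LOPC and yet give no key \cite{GW}. Ac\'{\i}n, Cirac and
Masanes found this bound information for three honest parties. They also
showed that it can be activated, in the sense that several bound distributions
may together yield a key \cite{ACM}. Further multipartite examples followed
\cite{MA,PB,MK}, and Pauwels, Gisin and Renner have recently proved existence
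for two parties \cite{PGR}.

\bigskip

The multipartite results rest on dividing the honest parties into two groups.
A key among separated parties is also a key across each splitting that divides
them, so every such splitting must be distillable. Masanes and Ac\'{\i}n proved
a converse for a particular family of binary distributions \cite{MA}. The
activations in Refs.~\cite{ACM,MA,PB} follow the same picture: each ingredient
has a key across some splittings, and together they cover all those that are
needed. Two questions arise. Is there a general sense in which the splittings
decide distillability? And what is the use of a distribution that covers no
splitting, because it can be created by LOPC across each of them? We call such
distributions {\sl split-free}. Their quantum counterparts include a
three-qubit state built from an unextendible product basis \cite{UPB}, which
stays undistillable however the parties are grouped \cite{DC}.

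\bigskip

In this work we show that the two questions answer each other. For each number
of parties we construct a single finite split-free distribution. With its help,
any finite source yields a key for a given set of parties exactly when the
source yields one across each splitting that divides the set. This is a true
activation: we give an explicit source that meets the condition and has no key
by itself. In that example one party is a helper, who talks but need not learn
the key. When all the parties must learn the key our characterization still
holds, but we do not know whether the activator is ever needed.

The closest earlier results are quantum. Every bipartite state with nonpositive
partial transpose becomes distillable with the help of a state with positive
partial transpose \cite{EVWW}, and one activator serves all states of a given
dimension \cite{VW}. Multipartite forms of assistance were studied in
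Refs.~\cite{IP,Masanes}. From this literature we take the idea of storing an
operation in a resource and applying it by postselection \cite{CDKL}. Here the
activator has to be free across every splitting, and its size may not depend on
the source. We begin by recalling the facts about key distillation that we
shall use.

\bigskip

There are $m$ honest parties and an eavesdropper, Eve. They receive independent
realizations of finite random variables $X_1,\ldots,X_m$ and $E$, distributed
according to $P$. All honest parties have private randomness and may speak, in
any finite number of rounds, on an authentic broadcast channel that Eve reads.
A set $T$ of at least two parties {\sl can distill a key} if its members can
obtain common uniform bits at a positive rate, independent of Eve's view, up to
an error that vanishes in variational distance \cite{CN,strong}. We write
$P\otimes Q$ for two independent sources, with Eve receiving her symbols from
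both.

A splitting is an unordered division of the parties into two nonempty groups
$G$ and $\bar G$. A key {\sl across} it is a bipartite key obtained when each
group acts as one party. A distribution is {\sl free} across the splitting if
some stochastic map $E\rightarrow\tilde E$ gives
\be
  I(X_G:X_{\bar G}|\tilde E)=0 ,
  \label{free}
\ee
so that its intrinsic information \cite{MW} vanishes. The two groups can then
create it by announcing $\tilde E$ and sampling separately, and Eve learns no
more than she would from $E$. A distribution is split-free if (\ref{free})
holds for every splitting, with a map that may depend on the splitting. This
property is preserved by tensor products. Our main result is the following.

\medskip
{\bf Theorem.} {\it For every $m\geq 3$ there is a finite split-free
distribution $Q_m$ such that, for every finite $m$-party distribution $P$ and
every set $T$ of at least two parties, the following are equivalent:
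\begin{enumerate}
\item[(i)] $T$ can distill a key from $P\otimes Q_m$.
\item[(ii)] A key can be distilled from $P$ across every splitting that has
members of $T$ on both sides.
\end{enumerate}
If $T$ does not contain all the parties, there is a $P$ that satisfies (ii) and
from which, alone, $T$ cannot distill a key.}
\medskip

That (i) implies (ii) is immediate, since the two groups of any splitting can
create $Q_m$ for themselves. The same argument applies to any split-free
distribution, so none of them makes more sources distillable than $Q_m$ does.

\bigskip

All our protocols are built from {\sl filters}. In a filter, each party looks
at its own symbols in a fixed number of realizations, and at its private
randomness. It then either rejects publicly or outputs a private bit $s_k$.
Only the runs that nobody rejects are kept. We describe them by weights
$p(s,e)$, proportional to the probability of the output string
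$s\in\{0,1\}^m$ and of Eve's symbols $e$. Put $p(s)=\sum_e p(s,e)$ and
$Z=\sum_s p(s)$. Writing $\zero$ and $\one$ for the two constant strings, we
define the {\sl hidden weight}
\be
  h=\sum_e \min\{p(\zero,e),\,p(\one,e)\} .
  \label{hidden}
\ee
Separate this minimum from each of $p(\zero,e)$ and $p(\one,e)$, and call the
corresponding runs hidden. A kept run is hidden with probability $2h/Z$. In a
hidden run all the parties output the same bit, which is uniform and
independent of $e$. The parties need not know which runs are hidden.

Independent filters can be {\sl joined}: each party accepts only if all its
outputs are equal, and outputs that bit. This is a form of Maurer's repeated
code \cite{Maurer}. The weights $p(s)$ are multiplied, and the new hidden
weight is at least the product of the old ones.

Finally, suppose that party 1 belongs to $T$. Error correction by one broadcast
message, followed by privacy amplification, gives the members of $T$ a key at
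any rate below
\be
  H(s_1|e)-\max_{k\in T}H(s_1|s_k)
  \label{oneway}
\ee
per kept run \cite{AC,SW}. The first term is at least $2h/Z$. By Fano's
inequality we obtain the following criterion.

\medskip
{\it $T$ can distill a key if there are filters for which $2h/Z$ stays above a
positive constant, while the probability that the members of $T$ disagree in a
kept run tends to zero.}

\bigskip

We first give the explicit activation, for three parties Alice, Bob and Clare.
Consider the following two distributions, both from the family of
Ref.~\cite{MA}. The entry ``all'' means that Eve receives the whole triple.
\begin{center}
\begin{tabular}{|ccc|c|c|c|} \hline
  $\ A\ $ & $B$ & $\ C\ $ & $\ E\ $ & $\ 9P'\ $ & $\ 9P''\ $ \\ \hline
  0 & 0 & 0 & $*$ & 1 & 1 \\
  1 & 1 & 1 & $*$ & 1 & 1 \\
  0 & 0 & 1 & all & 1 & 1 \\
  1 & 1 & 0 & all & 1 & 1 \\
  1 & 0 & 0 & all & $1/2$ & 2 \\
  0 & 1 & 1 & all & $1/2$ & 2 \\
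  0 & 1 & 0 & all & 2 & $1/2$ \\
  1 & 0 & 1 & all & 2 & $1/2$ \\ \hline
\end{tabular}
\end{center}
Let $P=P'\otimes P''$, and let $T$ consist of Alice and Bob. If Bob and Clare
are together, they can keep the realizations of $P'$ with $B=C$. Joining $N$ of
these leaves hidden weight 1 and two error strings of weight $2^{-N}$, so there
is a key across $A-BC$. In the same way $P''$ gives a key across $B-AC$. Hence
$P$ satisfies (ii).

Nevertheless, Alice and Bob cannot obtain a key from $P$, even with Clare's
help. Let $\tilde E$ be obtained by sending Eve's symbols $001$ and $110$ to
$*$, in both factors. Given $*$, Clare's bit is independent of the common bit
of Alice and Bob. Moreover, for either value of $C$ the table of $(A,B)$ has
rank one, because $1\cdot 1=2\cdot\frac12$. Therefore
\be
  I(AB:C|\tilde E)=0, \qquad I(A:B|C)=0 .
  \label{two}
\ee
Take any protocol on $n$ realizations. Let ${\bf A},{\bf B},{\bf C}$ be the
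three parties' symbols together with their private randomness, and let $M$ be
the transcript. The indicator of each value of $M$ is a product of a function
of ${\bf A}$, one of ${\bf B}$ and one of ${\bf C}$. Both independences in
(\ref{two}) thus survive the discussion:
\be
  I({\bf AB}:{\bf C}|\tilde E^nM)=0,\qquad I({\bf A}:{\bf B}|{\bf C}M)=0 .
\ee
For the final outputs $K_A$ and $K_B$ of Alice and Bob, this gives
\bea
  H(K_A|E^nM) &\leq& H(K_A|\tilde E^nM)=H(K_A|\tilde E^n{\bf C}M)\nonumber\\
  &\leq& H(K_A|{\bf C}M)=H(K_A|{\bf BC}M)\nonumber\\
  &\leq& H(K_A|K_B) .
  \label{nokey}
\eea
Eve knows Alice's output at least as well as Bob's output predicts it, so the
key rate is zero \cite{noteGA}. The first equation in (\ref{two}) also excludes
a key between Clare and either of the others. Since $P$ has a key across some
splittings, it cannot be created by LOPC, and it contains bound information.

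\bigskip

Now let $Q$ be uniform on the 17 triples below, where $v$ and $w$ range
independently over $\{1,2\}$.
\begin{center}
\begin{tabular}{|c|ccc|c|} \hline
  \ row\ \ & $\ A\ $ & $B$ & $\ C\ $ & $\ E\ $ \\ \hline
  1 & 0 & $v$ & 0 & $v$ \\
  2 & $v$ & 0 & $v$ & $v$ \\
  3 & $v$ & $v$ & 0 & all \\
  4 & 0 & 0 & $v$ & all \\
  5 & $v$ & 0 & 0 & all \\
  6 & 0 & $v$ & $v$ & all \\
  7 & 0 & 0 & 0 & all \\
  8 & $v$ & $w$ & $v$ & all \\ \hline
\end{tabular}
\end{center}
This distribution is split-free. For $A-BC$, Eve merges rows 1--4, keeping $v$.
For $C-AB$ she merges rows 1, 2, 5 and 6, again keeping $v$. For $B-AC$ she
merges rows 1, 2, 7 and 8, and forgets $v$. In each case the merged triples
form product sets across the splitting.

The parties filter one realization of $Q$ together with two of $P'$. Give
Alice, Bob and Clare the reference bits $0$, $1$ and $0$. A party with symbol 0
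in $Q$ accepts if both its bits from $P'$ equal its reference bit, which it
then outputs. A party with symbol $v$ accepts if its $v$th bit, and only that
one, differs from its reference bit, and it outputs the $v$th bit.

We use the weights $9P'$, and weight 1 for each triple of $Q$. In rows 1--6,
the $v$th realization of $P'$ equals the output $s$ and the other one equals
$010$. Summing over $v$ gives $p(s)=4\cdot 9P'(s)$ for these six outputs. Rows
1 and 2 give $000$ and $111$ with identical views for Eve, so $h=4$. Row 7
gives $p(010)=4$. Row 8 gives $p(101)=8+2$, the two terms coming from $v=w$ and
$v\neq w$.

Divide these weights by 4, and join the filter with a copy of itself in which
all outputs are flipped. The result has $h=1$ and
\be
  p(100)=p(011)=\frac14,\qquad p(010)=p(101)=\frac52 ,
\ee
while the other four strings have weight 1. Join three such filters with four
realizations of $P''$. The two error weights become
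\be
  \Big(\frac14\Big)^3 2^4=\frac14,\qquad
  \Big(\frac52\Big)^3\Big(\frac12\Big)^4=\frac{125}{128} .
\ee
Both are below one. After joining $N$ copies, $2h/Z$ tends to $1/2$ and the
probability that Alice and Bob disagree tends to zero. Hence they can distill a
key from $P\otimes Q$. In particular, three separated parties cannot create
$Q$, although any two groups can.

The example proves the last claim of the Theorem. Choose Alice and Bob in $T$
and Clare outside it, and give them $P$. Let each further member of $T$ share
an independent secret bit with Alice, and give the remaining parties nothing.
A splitting that divides $T$ separates Alice from Bob or from one of these
further members, so (ii) holds. A key for $T$, however, would contradict
(\ref{nokey}), because Alice can simulate all the added parties herself.

\bigskip

We turn to the general construction. Fix a splitting $G-\bar G$. A string
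$s\in\{0,1\}^m$ has {\sl type} $(a,b)$ if it equals $a$ on all of $G$ and $b$
on all of $\bar G$. The two strings of types $(0,1)$ and $(1,0)$ are called the
{\sl $G$-errors}. Every nonconstant string is an error of exactly one
splitting.

Let $u=(u_1,\ldots,u_m)$ range over a product of finite sets. Suppose that for
each $t$ in a finite set, and for bits $a$ and $b$, we are given a set
$L_{t,a}$ of values of $u_G$ and a set $R_{t,b}$ of values of $u_{\bar G}$. We
require that, for each $(a,b,u)$, at most one $t$ satisfies
\be
  u\in L_{t,a}\times R_{t,b} .
  \label{rect}
\ee
One may think of $t$ as a conversation between the two groups, with inputs $u$
and outputs $a,b$. To these sets we associate a distribution in which party $k$
holds a pair $(s_k,u_k)$:
\begin{enumerate}
\item If $s$ is not a $G$-error, $(s,u)$ is allowed for every $u$. If $s$ is
the $G$-error of type $(a,b)$, then $(s,u)$ is allowed exactly when
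(\ref{rect}) holds for some $t$. All allowed values are equally likely.
\item If $s$ is constant, of type $(a,a)$, and (\ref{rect}) holds for some $t$
with $b=a$, Eve receives only $t$. In all other cases she receives $(s,u)$.
\end{enumerate}

{\it Every distribution of this form is split-free.} For the splitting
$G-\bar G$, Eve replaces $(s,u)$ by the corresponding $t$ whenever $s$ is a
$G$-error. The values now compatible with $t$ are those for which $s$ has some
type $(a,b)$, with $u_G\in L_{t,a}$ and $u_{\bar G}\in R_{t,b}$. They form a
product set. For any other splitting $G'-\bar G'$, Eve outputs one fixed symbol
whenever $s$ is constant or is a $G'$-error. She can recognize this event,
since she lacks $s$ only when it is constant. None of these four strings is a
$G$-error, so each occurs with every $u$, and the merged values form a product
set across $G'-\bar G'$. In both cases each remaining symbol of Eve determines
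$(s,u)$. Since the distribution is uniform, (\ref{free}) follows.

We need just two distributions of this form for each splitting. In the
{\sl test} $Q_G^{\rm test}$, each $u_k$ is a bit and $t$ takes a single value.
For both values of $a$, the set $L_{t,a}$ contains every $u_G$ except the
all-ones string. Likewise, $R_{t,b}$ contains every $u_{\bar G}$ except the
all-ones string.

In the {\sl amplifier} $Q_G^{\rm amp}$, each $u_k$ consists of $\ell=2^{m+1}$
bits, so that $u$ is a list of $\ell$ strings in $\{0,1\}^m$. Here
$t=(J,\bar J,r)$, where $J$ and $\bar J$ are arbitrary subsets of
$\{1,\ldots,\ell\}$ and $r$ is a bit. A value $u_G$ belongs to $L_{t,a}$ if two
conditions hold. First, $J$ is exactly the set of positions at which all
members of $G$ have the same bit. Second, the sum of these common bits over
$J\cap\bar J$ equals $a+r$ modulo 2. The set $R_{t,b}$ is defined in the same
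way, with $\bar G$, $\bar J$ and $b$. As $u$ determines $J$ and $\bar J$, and
$a$ then determines $r$, at most one $t$ satisfies (\ref{rect}).

The activator is the product over all splittings,
\be
  Q_m=\bigotimes_{G-\bar G}\left(Q_G^{\rm test}\otimes Q_G^{\rm amp}\right) .
  \label{Qm}
\ee
It is finite, it is split-free, and it depends only on $m$.

\bigskip

It remains to prove that (ii) implies (i). Call a filter {\sl $G$-standard} if
its weights satisfy $p(s)=1$ for every $s$ that is not a $G$-error. For such a
filter $h\leq 1$, and we denote by $d$ the total weight of the two $G$-errors.
Fix $0<\delta\leq 1/4$. The proof has three steps. The test makes $d$ small
compared with $h$, although $h$ itself may be tiny. The amplifier then raises
$h$ to a constant. Finally, the filters for the different splittings are
joined.

\medskip
{\it Step 1. If $P$ has a key across $G-\bar G$, there is a $G$-standard filter
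on copies of $P$ and $Q_G^{\rm test}$ with $h>0$ and $d\leq\delta h$.}

We first reduce the protocol of the two groups to a single transcript, as in
Refs.~\cite{OW,GGK}. Choose $\eta>0$ with $\eta\leq\delta(\frac12-\eta)$. Take
a protocol on $n$ realizations whose output bits $(a,b)$, jointly with Eve's
view, are within variational distance $\eta$ of a perfect secret bit. We may
take its private randomness to be finite, and assign the randomness of each
group to one of its members. Let $x_k$ consist of the symbols and randomness of
party $k$. The values of $x$ that lead to the transcript $\tau$ and the outputs
$(a,b)$ form a product set ${\cal L}_{\tau,a}\times{\cal R}_{\tau,b}$. Define
\bea
  h_\tau&=&\sum_e\min_{c\in\{0,1\}}\Pr(\tau,\ a=b=c,\ E^n=e) ,\nonumber\\
  d_\tau&=&\Pr(\tau,\ a\neq b) .
\eea
Closeness to a secret bit gives $\sum_\tau h_\tau\geq\frac12-\eta$ and
$\sum_\tau d_\tau\leq\eta$. Hence some $\tau$ has $h_\tau>0$ and
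$d_\tau\leq\delta h_\tau$. We fix this $\tau$.

The members of $G$ are separated, and cannot check by themselves that
$x_G\in{\cal L}_{\tau,a}$. Instead, the parties take one realization of
$Q_G^{\rm test}$ for each forbidden pair $(c,y)$, that is, for each bit $c$ and
each value $y$ of $x_G$ outside ${\cal L}_{\tau,c}$. In that realization, a
party $k\in G$ requires
\be
  u_k=1 \quad\Longleftrightarrow\quad (s_k,x_k)=(c,y_k) ,
\ee
and a party in $\bar G$ requires $u_k=0$. Further realizations treat the
forbidden pairs of $\bar G$ in the same way. At least one realization is used,
because ${\cal L}_{\tau,0}$ and ${\cal L}_{\tau,1}$ are disjoint. Party $k$
accepts if all its requirements are met and its bit $s_k$ is the same in all
the realizations. It outputs this bit.

For given $x$ and $s$, exactly one list of values $(s,u)$ of the tests leads to
acceptance with output $s$. If $s$ is not a $G$-error, all these values are
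allowed. Giving weight 1 to each allowed value and averaging over $x$, we find
$p(s)=1$, so the filter is $G$-standard. Now let $s$ have type $(a,b)$. In the
test for $(c,y)$, the string $u_G$ is all ones exactly when $(a,x_G)=(c,y)$.
Thus (\ref{rect}) holds in every test if and only if
$x\in{\cal L}_{\tau,a}\times{\cal R}_{\tau,b}$. For $a\neq b$ this shows that
$d=d_\tau$. For $a=b$ it shows that, on this event, all the tests give Eve the
same fixed symbol, whatever the value of $a$. Therefore $h\geq h_\tau$, which
completes the step.

\medskip
{\it Step 2. From the filter of Step 1 and copies of $Q_G^{\rm amp}$, one can
build a $G$-standard filter with $h\geq 1/16$ and $d\leq 4\delta$.}

Consider any $G$-standard filter with $d\leq h$. Its total weight is
$Z=2^m-2+d$. Since $m\geq 3$, the number $\rho=2\ell/Z$ satisfies
\be
  4\leq\rho\leq 16/3 .
  \label{rho}
\ee
The parties run this filter $\ell$ times and take one realization of
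$Q_G^{\rm amp}$. Party $k$ accepts if it accepted all $\ell$ runs and its
$\ell$ outputs coincide with $u_k$. It then outputs $s_k$. Normalize the new
weights so that $p'(s)$ is the probability that $(s,u)$ is allowed, when $u$
consists of the outputs of $\ell$ independent kept runs. The new filter is
again $G$-standard.

A $G$-error $s$ is allowed only if the sums computed on the two sides differ,
which requires a $G$-error among the $\ell$ runs. Adding the weights of the two
$G$-errors, we get
\be
  d'\leq 2\ell d/Z=\rho d .
  \label{dnew}
\ee

To bound $h'$, let ${\cal E}$ be the event that exactly one of the $\ell$ runs
is hidden and that none is a $G$-error. On ${\cal E}$ the two sums have a
common value $\phi$. Let $z$ consist of $J$, $\bar J$ and Eve's symbols from
the $\ell$ runs. Flipping the bit of the hidden run preserves the probability,
the event ${\cal E}$ and the value of $z$, and it flips $\phi$. So, for each
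$(z,r)$, the constant output of type $(a,a)$ occurs with that view for Eve with
weight at least
\be
  \Pr({\cal E},z,\ \phi=a+r)=\tfrac12\Pr({\cal E},z) .
\ee
This bound is the same for $a=0$ and $a=1$. Summing over $z$ and the two values
of $r$,
\bea
  h'&\geq&\Pr({\cal E})=\ell\,\frac{2h}{Z}
      \left(1-\frac{2h+d}{Z}\right)^{\ell-1}\nonumber\\
    &\geq&\rho h\left[1-\rho\left(h+\tfrac{d}{2}\right)\right]
    \ \geq\ \rho h\,(1-8h) ,
  \label{hnew}
\eea
where the last inequality uses $d\leq h$ and (\ref{rho}).

The same factor $\rho$ appears in (\ref{dnew}) and in (\ref{hnew}). This is why
an amplifier of fixed size suffices, however small the initial $h$ may be. If
$h<1/16$, then
\be
  h'\geq 2h,\qquad
  \frac{d'}{h'}\leq\frac{1}{1-8h}\,\frac dh\leq 2^{16h}\,\frac dh ,
  \label{iter}
\ee
because $1-y\geq 4^{-y}$ for $0\leq y\leq\frac12$. Starting from Step 1, we
iterate as long as $h<1/16$. The successive values of $h$ at least double, so
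those below $1/16$ add up to less than $1/8$. By (\ref{iter}), the ratio $d/h$
grows in total by a factor of at most 4. It therefore never exceeds
$4\delta\leq 1$, which justifies, by induction, the assumption $d\leq h$ at
each iteration. After finitely many iterations $h\geq 1/16$ and
$d\leq 4\delta h\leq 4\delta$.

\medskip
{\it Step 3. Condition (ii) gives a key for $T$.}

Let $\nu$ be the number of splittings that divide $T$. By (ii), Steps 1 and 2
apply to each of them. Join the $\nu$ resulting filters. A string on which the
members of $T$ agree is an error of none of these splittings, so it has weight
1. Any other string is an error of exactly one of them. The strings on which
$T$ disagrees thus have total weight at most $4\delta\nu$, and
$2\leq Z\leq 2^m$. Hence
\be
  \frac{2h}{Z}\geq 2^{1-m}\,16^{-\nu},\qquad
  \Pr(T\mbox{ disagrees})\leq 2\delta\nu .
\ee
The first bound does not depend on $\delta$, and the second tends to zero with
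it. For small enough $\delta$ the rate (\ref{oneway}) is positive. The filter
uses finitely many realizations of $P\otimes Q_m$ and accepts with nonzero
probability, so $T$ can distill a key. This proves the Theorem.

\bigskip

Let us draw three consequences. First, $Q_m$ contains bound information. No
grouping of the parties can extract a key from it, and the $m$ separated
parties cannot create it, since it activates a source that has no key. Second,
an arbitrarily small amount of it is enough. If $P$ satisfies (ii) and
$0<\epsilon<1$, the mixture $(1-\epsilon)P+\epsilon Q_m$, with the choice of
component made public, is distillable for $T$. Third, the Theorem limits the
ways in which non-distillability can be proved. Suppose that an upper bound on
the key rate for $T$ is subadditive under tensor products and vanishes on
$Q_m$. Then it can vanish on $P$ only if $P$ has no key across some splitting
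that divides $T$.

\bigskip

In summary, once one fixed split-free distribution is available, deciding
whether a finite multipartite source yields a key reduces exactly to the
bipartite problem. We have also seen that correlations which are free across
every splitting can turn a zero key rate into a positive one, and that a
distribution on 17 triples already does so.

\bigskip

Several questions are left open. Our protocols rely on postselection, and we
have not determined the assisted key rate. Our proof that an activator is
needed uses a helper, so it does not decide whether (ii) alone suffices when
all the parties must hold the key. Nor does the construction apply to two
parties, for whom split-free distributions can simply be created. It therefore
does not settle whether two bipartite sources with no key can have one together
\cite{ACM,PA}.

\bigskip

Finally, the result suggests a question about entanglement. Is there one
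$m$-party state, separable across every splitting, whose help allows a
Greenberger--Horne--Zeilinger state to be distilled from every state, of any
dimension, that is distillable across every splitting? Bound information was
first found by translating quantum examples, and here it may be worth
translating in the other direction.

\end{document}
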